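# Sharp limits of core correction for low-rank approximation of manifold-valued tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The curvature corrected truncated HOSVD of Diepeveen, Chew and Needell takes its factor matrices from a tangent space and adapts only the core to the geometry. We ask how good any such scheme can be, even if it keeps $s$ singular vectors per mode to compete with an approximation of multilinear rank $r\le s$.

We consider tensors of order $n\ge2$ on a simply connected symmetric space of non-positive curvature with least sectional curvature $-1$. The entries lie within distance $R$ of the base point, and $\beta=\sinh R/R$. For $s=r\ge2$, the worst-case ratio of geodesic errors with the best possible core is exactly $\sqrt n\,\beta$, the same as without correction. Against competitors within distance $1$ of every entry, the ratio is $\Theta(1+\beta\log r/\log s)$, for $r\ge\max\{16,n\}$ and $s\le e^{\sqrt r}$. Against arbitrary competitors, with $r\ge2$ and $R\ge1$, it levels off at $\Theta(e^{R/2}/R)$ as $s\to\infty$. Thus no oversampling that is independent of the tensor size can do better than halve the exponent. The implied constants depend only on the manifold and on $n$.

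## 1 Introduction.

Diffusion tensor images and fields of covariance matrices are arrays with entries in a symmetric space $\mathcal M$ of non-positive curvature. A convenient way to compress such an array $\mathcal T\in\mathcal M^{d_1\times\cdots\times d_n}$ is to pass to $X=\log_p\mathcal T$ and look for a tangent tensor $\Xi$ of low multilinear rank with small *global error*
$$
E(\Xi):=\Big(\sum_i d(\mathcal T_i,\exp_p\Xi_i)^2\Big)^{1/2}.
$$

Diepeveen, Chew and Needell [1] showed that $E$ is, to leading order, a weighted tangent space error, with weights that grow exponentially in the distance to $p$. They proposed two schemes, CC-tHOSVD and MC-tHOSVD. Both freeze the factor matrices of the truncated higher-order singular value decomposition (tHOSVD) of $X$ and refit the core. The first uses the weighted error and the second uses $E$ itself. Freezing the factors reduces the first scheme to a linear system. It is supported in [1] by experiments and by a stability result for vanishing curvature.

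In this work we determine the cost of freezing the factors at fixed curvature. We allow the best possible core, so our lower bounds cover every way of correcting it. We also allow the usual remedy for inaccurate singular vectors, which is to keep more of them.

### 1.1 Related work.

**Tangent space approximation.** Linearized and exact principal geodesic analysis are developed in [4, 5]. Comparison geometry bounds the global error by the tangent space error times a hyperbolic sine factor; see [6, 7] for uses in approximation theory. Such bounds do not say whether refitting the core removes the factor.

**Real-valued tensors.** The tHOSVD is within a factor $\sqrt n$ of optimal [2]. Fahrbach and Ghadiri [3] showed that this is tight. Theirs is the closest lower bound we know of, and the example in Section 4 is a curved version of their construction. Weighted low-rank approximation is NP-hard [8], and admits guarantees at increased rank through methods whose factors depend on the weights [9, 10]. Our weights cannot be chosen freely, because the data determine them. This is what makes the upper bounds in Sections 5 and 6 possible.

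**Borrowed techniques.** Averaging nested projections to make a commutator small is familiar from quasicentral approximate units [11]. The pigeonhole argument in Section 6 comes from the analytic regularity lemma [12]. Its combination with bounded VC dimension is in the spirit of [13].

### 1.2 Specific contributions.

Let $\rho(r,s)$ be the worst-case ratio between the error of the best core on $s$ singular vectors per mode and the error of a rank-$r$ competitor. Let $\rho^\circ(r,s)$ be the same ratio for competitors *without outliers*, meaning that they are within distance $1$ of every entry. The setting is that of the abstract, and is made precise in Section 2.

**No worst-case gain at the target rank.** For $r\ge2$ we have $\rho(r,r)=\rho^\circ(r,r)=\sqrt n\,\beta$ (Theorem 4.1).

**A logarithmic law for oversampling.** For $r\ge\max\{16,n\}$ and $r\le s\le e^{\sqrt r}$,
$$
\rho^\circ(r,s)\asymp 1+\beta\,\frac{\log r}{\log s}
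$$
(Corollary 5.3). For large $r$, a bounded ratio therefore needs $s=r^{\Omega(\beta)}$, which is doubly exponential in $R$. The upper bound is attained by CC-tHOSVD. It is also attained by an average of plain truncations that uses no curvature information.

**A floor that oversampling cannot remove.** For $R\ge1$ and $s\ge r\ge2$ we have $\rho(r,s)\ge e^{R/2}/(12R)$. For large $s$, this is sharp up to a constant (Theorems 6.1 and 6.3).

### 1.3 Outline.

Section 2 fixes notation, and Section 3 collects geometric and algebraic estimates. Sections 4, 5 and 6 treat the three regimes in turn. Section 7 summarizes the results and what remains open.

## 2 Notation.

### 2.1 Symmetric spaces of non-positive curvature.

Throughout, $\mathcal M$ is a simply connected symmetric space of non-positive curvature whose least sectional curvature is $-1$. Every non-flat space of this kind can be scaled in this way, including the positive definite matrices $\mathcal P(3)$ used in [1]. We fix $p\in\mathcal M$, an order $n\ge2$ and a radius $R>0$. Constants $C$, and those implied by $\asymp$, depend only on $\mathcal M$ and $n$.

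We use the following standard facts [14]. Write $\mathfrak p=T_p\mathcal M$, and let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be the Cartan decomposition, with any Euclidean factor central. Then $\exp_px=e^xp$. The metric extends to $\mathfrak g$ so that $\operatorname{ad}x$ is self-adjoint for $x\in\mathfrak p$. The operator $J_x=(\operatorname{ad}x)^2|_{\mathfrak p}$ is the negative of the curvature operator along $x$, so $0\preceq J_x\preceq|x|^2$. Put
$$
b(t)=\frac{\sinh t}{t},\qquad \beta=b(R),\qquad B_x=b(\operatorname{ad}x)|_{\mathfrak p}=\sum_{j\ge0}\frac{J_x^{\,j}}{(2j+1)!}.
$$
Then $|D_x\exp_p[v]|=|B_xv|$.

A longest restricted root gives a totally geodesic hyperbolic plane of curvature $-1$ through $p$. We fix an orthonormal basis $e_1,e_2$ of its tangent plane. It satisfies
$$
B_{Re_1}e_1=e_1,\qquad B_{Re_1}e_2=\beta e_2. \tag{1}
$$

### 2.2 Tensors and frozen factors.

Tangent tensors are elements of $\mathbb R^{d_1}\otimes\cdots\otimes\mathbb R^{d_n}\otimes\mathfrak p$, with Euclidean norm $\|\cdot\|$. We write $\operatorname{rank}Z\le q$ if $Z\in V^1\otimes\cdots\otimes V^n\otimes\mathfrak p$ for subspaces $V^k$ of dimension at most $q$. The operators $J_Z$ and $B_Z$ act entrywise.

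Let $X=\log_p\mathcal T$. For each mode $k$, order an orthonormal eigenbasis of the Gram matrix of the mode-$k$ slices of $X$ by decreasing eigenvalue. Let $U_s^k$ be the span of the first $\min\{s,d_k\}$ vectors. Our results hold however ties are broken. Let $P_s$ be the orthogonal projection onto
$$
\mathcal S_s=U_s^1\otimes\cdots\otimes U_s^n\otimes\mathfrak p .
$$
The tHOSVD returns $P_sX$. CC-tHOSVD minimizes $\|B_X(\Xi-X)\|$ over $\mathcal S_s$, and MC-tHOSVD runs gradient descent for $E$ on $\mathcal S_s$.

**Definition 2.1 (worst-case ratios).** For $s\ge r$, let
$$
\rho(r,s)=\sup\ \frac{\min_{\Xi\in\mathcal S_s}E(\Xi)}{E(L)}.
$$
The supremum is over all sizes $d_1,\dots,d_n$, all $\mathcal T$ with $\max_id(p,\mathcal T_i)\le R$, and all $L\ne X$ with $\operatorname{rank}L\le r$. The ratio $\rho^\circ(r,s)$ is defined with the additional restriction $\max_id(\mathcal T_i,\exp_pL_i)\le1$.

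Both ratios are non-increasing in $s$, and $\rho^\circ\le\rho$.

## 3 Global error and truncation residuals.

We first compare distances with weighted tangent norms. We then show that the residual of a long truncation is almost orthogonal to every tensor of much smaller rank.

**Lemma 3.1 (distance comparison).** Let $x,y\in\mathfrak p$. Put $v=y-x$, $w=|B_xv|$ and $\delta=d(\exp_px,\exp_py)$. Then

(a) $|v|\le\delta\le b(|x|)\,|v|$ and $\delta\le Cw$;

(b) $\delta\le C(\sqrt w+|v|)$;

(c) $|B_xu|\le e^{C_0\delta}|B_yu|$ for all $u\in\mathfrak p$, and $w\le\delta e^{C_0\delta}$, where $C_0\ge1$ depends only on $\mathcal M$.

*Proof.* (a) The first inequality holds because $B_z\succeq I$ for all $z$. For the others, put $g(t)=e^{ty}e^{(1-t)x}$. The curve $g(t)p$ joins $\exp_px$ to $\exp_py$. Its speed is the norm of the $\mathfrak p$-component of $g^{-1}g'=e^{-(1-t)\operatorname{ad}x}v$. Hence
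$$
\delta\le\int_0^1|\cosh(t\operatorname{ad}x)v|\,dt\le b(|x|)\,|v|.
$$
Expanding $v$ in an eigenbasis of $J_x$ also bounds the integral by $\sqrt{\dim\mathcal M}\,w$.

(b) Place $x$ in a maximal abelian subspace $\mathfrak a\subset\mathfrak p$, and choose the positive roots so that $\alpha(x)\ge0$. For $z\in\mathfrak a$, the operator $B_z$ is the identity on $\mathfrak a$ and equals $b(\alpha(z))$ on the root space $\mathfrak p_\alpha$.

Put $\ell=\sqrt w$. The simple roots are linearly independent, so there is $x'\in\mathfrak a$ with $|x-x'|\le C\ell$ and $\alpha(x')=\max\{\alpha(x)-\ell,0\}$ for every simple root. Each positive root then satisfies $\alpha(x')=0$ or $0<\alpha(x')\le\alpha(x)-\ell$. Since $\log b$ is convex and vanishes at $0$, it follows that $b(\alpha(x'))\le1+b(\alpha(x))/b(\ell)$. As $b(\ell)\ge\ell/2$,
$$
|B_{x'}v|\le|v|+w/b(\ell)\le|v|+2\ell .
$$
Applying (a) at $x'$ gives $\delta\le|x-x'|+C|B_{x'}(v+x-x')|\le C(\ell+|v|)$.

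(c) Let $z_\mu,u_\lambda\in\mathfrak g$ be eigenvectors of $\operatorname{ad}x$ with eigenvalues $\mu,\lambda$. Their bracket lies in the eigenspace for $\lambda+\mu$. So the derivative of $b(\operatorname{ad}x)u_\lambda$ with respect to $x$ in the direction $z_\mu$ is
$$
\frac{b(\lambda+\mu)-b(\lambda)}{\mu}\,[z_\mu,u_\lambda],
$$
with the limiting value at $\mu=0$. Since $|b'|\le b$, the scalar has modulus at most $b(\lambda)(e^{|\mu|}-1)/|\mu|\le2b(\lambda)b(\mu)$. Summing over eigenspaces gives
$$
|(\partial_zB)_xu|\le C_0|B_xz|\,|B_xu|\qquad(x,z,u\in\mathfrak p).
$$
Let $\exp_px(t)$, $0\le t\le1$, be the geodesic from $\exp_px$ to $\exp_py$, so that $|B_{x(t)}x'(t)|=\delta$. By Grönwall's inequality, $|B_xu|\le e^{C_0\delta}|B_{x(t)}u|$ for all $t$ and $u$. Taking $t=1$ proves the first claim. Taking $u=x'(t)$ and integrating proves the second. ∎

**Lemma 3.2 (residuals).** Let $\operatorname{rank}L\le r\le s$ and $\varepsilon=\|X-L\|$. Then $\|X-P_sX\|\le\sqrt n\,\varepsilon$. Furthermore, every $Z$ with $\operatorname{rank}Z\le q$ satisfies
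$$
|\langle X-P_sX,Z\rangle|\le\sqrt{\frac{nq}{s+1-r}}\;\varepsilon\,\|Z\|. \tag{2}
$$

*Proof.* Let $P^k$ project mode $k$ onto $U^k_s$. Then $I-P_s$ is the sum of the mutually orthogonal projections $S_k=P^1\cdots P^{k-1}(I-P^k)$. By the Eckart–Young theorem, the singular values of each unfolding of $X$ satisfy $\sum_{j>r}\sigma_j^2\le\varepsilon^2$. Thus $\|S_kX\|\le\varepsilon$, which gives the classical first claim [2].

We also get $\sigma_{s+1}^2\le\varepsilon^2/(s+1-r)$. The mode-$k$ unfolding of $S_kZ$ has rank at most $q$, so
$$
|\langle S_kX,Z\rangle|=|\langle(I-P^k)X,S_kZ\rangle|\le\sigma_{s+1}\sqrt q\,\|S_kZ\|.
$$
Summing over $k$ and using the Cauchy–Schwarz inequality proves (2). ∎

## 4 Core correction at the target rank.

Lemmas 3.1(a) and 3.2 give, for $s\ge r$ and $\operatorname{rank}L\le r$,
$$
E(P_sX)\le\beta\|X-P_sX\|\le\sqrt n\,\beta\,E(L). \tag{3}
$$
We show that no choice of core improves this constant when $s=r$.

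The examples here and in Section 5.1 have fixed size and the form $X=X^0+O(\tau)$, with $\tau\to0$. The pulled-back metric is smooth, so
$$
E(\Xi)=\|B_{X^0}(\Xi-X)\|+o(\tau)\qquad\text{whenever }\Xi=X+O(\tau). \tag{4}
$$
If $E(L)=O(\tau)$, then (3) and Lemma 3.1(a) show that (4) applies to the minimizer of $E$ on $\mathcal S_s$. We write $R_\tau=R-O(\tau)$ for a radius chosen to keep all entries in the ball of radius $R$.

**Theorem 4.1 (exact ratio without oversampling).** Let $r\ge2$. Then $\rho(r,r)=\rho^\circ(r,r)=\sqrt n\,\beta$.

*Proof.* The upper bound is (3). For the lower bound we adapt [3]. Let $f_0,\dots,f_r$ be an orthonormal basis of $\mathbb R^{r+1}$, with $f_0$ proportional to the all-ones vector $\mathbf 1$. Put
$$
W=\sum_{k=1}^nf_0^{\otimes(k-1)}\otimes f_r\otimes f_0^{\otimes(n-k)},\qquad
X=\Big(R_\tau\mathbf 1^{\otimes n}+(\tau+\tau^2)\sum_{j=1}^{r-1}f_j^{\otimes n}\Big)e_1+\tau We_2 .
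$$
Each Gram matrix is diagonal in the basis $(f_j)$. Its smallest eigenvalue is $\tau^2$ and belongs to $f_r$ alone. Hence $U_r^k=f_r^\perp$, and the $e_2$-component of every $\Xi\in\mathcal S_r$ is orthogonal to $W$. By (1) and (4),
$$
\min_{\mathcal S_r}E\ge\beta\tau\|W\|-o(\tau)=\sqrt n\,\beta\tau-o(\tau).
$$
On the other hand, $L=X-(\tau+\tau^2)f_1^{\otimes n}e_1$ has rank at most $r$ and $E(L)=\tau+o(\tau)$. ∎

## 5 Oversampling without outliers.

One extra singular vector repairs the example above. We now construct data on which even exponentially many extra vectors help little, and then prove a matching guarantee.

### 5.1 A lower bound.

The construction puts noise only on entries near $p$, where errors are not amplified. The noise contaminates the singular vectors in successive layers. On the distant entries, each layer can cancel the contamination of the previous one only by introducing its own.

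**Theorem 5.1 (slow decay under oversampling).** Let $r\ge5$, let $m$ be an integer with $1\le m\le(r-2)/2$, and let $r\le s\le\sum_{t=0}^m\binom{r-2}{t}$. Then
$$
\rho^\circ(r,s)\ge\frac{\beta}{\sqrt8\,(m+1)}.
$$
In particular, $\rho^\circ(r,s)\ge\beta/(\sqrt2\,r)$ whenever $r\le s\le2^{r-3}$.

*Proof.* We construct a tensor of order two and use only the constraint imposed by $U_s^1$. Repeating the tensor along further modes then covers every $n\ge2$.

[Construction] Put $q=r-2$. Choose a finite set $\Omega$ and orthonormal vectors $g_A\in\mathbb R^\Omega$, indexed by $A\subset[q]$, that are orthogonal to the constants. Let $a_A=\binom q{|A|}^{-1/2}$ for $|A|\le m$, and $a_A=0$ otherwise. For $\sigma\in\{\pm1\}^q$, write $\sigma^A=\prod_{l\in A}\sigma_l$ and
$$
f_\sigma=\sum_Aa_A\sigma^Ag_A,\qquad |f_\sigma|^2=m+1 .
$$
The rows are the triples $(l,\eta,\omega)\in[q]\times\{\pm1\}\times\Omega$, and the columns are the sign vectors $\sigma$. Define
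$$
L_{(l,\eta,\omega),\sigma}=R_\tau\frac{1+\eta\sigma_l}{2}\,e_1+\tau g_\emptyset(\omega)\,e_2,
$$
$$
X_{(l,\eta,\omega),\sigma}=L_{(l,\eta,\omega),\sigma}+\tau(\eta\sigma_l-1)f_\sigma(\omega)\,e_2 .
$$
The mode-1 space of $L$ is spanned by $1$, $g_\emptyset$ and the $q$ functions $\eta\,1_{l=l'}$. Its mode-2 space is spanned by $1$ and the $\sigma_l$. So $\operatorname{rank}L\le r$. The two tensors differ only where $\eta=-\sigma_l$, and there both lie on the line $\mathbb Re_2$. Therefore
$$
E(L)^2=4(m+1)\,q\,2^q\tau^2. \tag{5}
$$

[Singular vectors] Column $\sigma$ of the $e_2$-component of $X$ is $\tau\sum_A\sigma^A\zeta_A$, where
$$
\zeta_A(l,\eta,\cdot)=\eta\,a_{A\triangle\{l\}}\,g_{A\triangle\{l\}}-1_{A\ne\emptyset}\,a_Ag_A .
$$
The cross terms cancel on summing over $\eta$. So the $\zeta_A$ are mutually orthogonal, with
$$
|\zeta_A|^2=2\sum_la_{A\triangle\{l\}}^2+2q\,1_{A\neq\emptyset}\,a_A^2 .
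$$
For $|A|\le m$ this is at least $2q/\binom qm$. For $|A|>m$ it is at most $2(m+1)/\binom qm$, which is strictly smaller.

The columns of the $e_1$-component lie in the space $\mathcal C$ of vectors independent of $\omega$, and $\mathcal C$ is orthogonal to every $\zeta_A$. The mode-1 Gram matrix is thus the sum of $2^q\tau^2\sum_A\zeta_A\zeta_A^\top$ and a matrix supported on $\mathcal C$. By the bound on $s$,
$$
U_s^1\subset\mathcal C\oplus\operatorname{span}\{\zeta_A:|A|\le m\}.
$$

[Error of any core] Fix $\Xi\in\mathcal S_s$ and a column $\sigma$. Modulo $\mathcal C$, the $e_2$-component of this column is $\tau\sum_A\varphi(A)\sigma^A\zeta_A$ for some $\varphi$ that vanishes when $|A|>m$. Let $\psi$ agree with $\varphi$, except that $\psi(\emptyset)=1$.

Consider the rows $(l,\sigma_l,\cdot)$. There $X^0=Re_1$, and the $e_2$-component of $X$ is $\tau g_\emptyset$. For $l\notin A$, the coefficient of $g_A$ in the $e_2$-component of $\Xi-X$ is
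$$
\tau a_A\sigma^A\big(\psi(A\cup\{l\})-\psi(A)\big).
$$
Let $\emptyset=A_0\subset\cdots\subset A_{m+1}$ be a uniformly random chain with $|A_t|=t$. The sum of the squared coefficients over all pairs $l\notin A$ equals
$$
\tau^2\sum_{t=0}^m(q-t)\,\mathbb E\big(\psi(A_{t+1})-\psi(A_t)\big)^2\ \ge\ \frac{q\,\tau^2}{2(m+1)}.
$$
The inequality holds because $q-t\ge q/2$ and the $m+1$ increments sum to $-1$. Summing over columns and using (1) and (4),
$$
\min_{\mathcal S_s}E^2\ge\frac{\beta^2q\,2^q\tau^2}{2(m+1)}-o(\tau^2).
$$
Comparison with (5) proves the bound. For the last claim, take $m=\lfloor q/2\rfloor$. ∎

### 5.2 A matching upper bound.

A sharp truncation can move residual from lightly weighted entries to heavily weighted ones. Averaging truncations over $m$ well-separated ranks reduces this transfer by a factor $m$.

**Theorem 5.2 (averaged truncations).** Let $r,m\ge1$ be integers. Put $\gamma=r^2+nm^2+2$ and $s_t=r+nm^2r\gamma^{t-1}$, and let
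$$
\bar\Xi=\frac1m\sum_{t=1}^mP_{s_t}X .
$$
Suppose that $\max_i|X_i|\le R$, that $\operatorname{rank}L\le r$ and that $\max_id(\mathcal T_i,\exp_pL_i)\le1$. Then
$$
E(\bar\Xi)\le C\,(1+\beta/m)\,E(L).
$$
The output of CC-tHOSVD at any rank $s\ge r\gamma^m$ satisfies the same bound. In particular, $\rho^\circ(r,s)\le C(1+\beta/m)$ for such $s$.

*Proof.* Write $Y=X-L$, $\varepsilon=\|Y\|$, $J=J_L$ and $B=B_L$. With $R_1=R+1$ and $\beta_1=b(R_1)\le e\beta$, we have $0\preceq J\preceq R_1^2$ and $I\preceq B\preceq\beta_1$.

[A filtration] Let $V_0^k$ be the mode-$k$ space of $L$. With $\circ$ denoting the span of entrywise products, define
$$
V_t^k=V_{t-1}^k+V_0^k\circ V_0^k\circ V_{t-1}^k+U_{s_t}^k .
$$
By induction, $\dim V_t^k\le r\gamma^t$. Let $Q_t$ be the orthogonal projection onto $V_t^1\otimes\cdots\otimes V_t^n\otimes\mathfrak p$, and put
$$
\Delta_t=Q_t-Q_{t-1},\qquad \Psi=\frac1m\sum_{t=1}^m(I-Q_t).
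$$

[The residual is close to $\Psi Y$] Let $N_t=X-P_{s_t}X$. By (2), $\|Q_{t-1}N_t\|\le\varepsilon/m$ for all $t\ge1$. The range of $Q_t$ contains $L$ and $P_{s_t}X$, so
$$
N_t=(I-Q_t)Y+\Delta_tN_t+Q_{t-1}N_t .
$$
The middle terms are mutually orthogonal, and $\|\Delta_tN_t\|\le\|N_t-N_{t+1}\|+\varepsilon/m$. Since the $P_{s_t}$ are nested,
$$
\sum_t\|N_t-N_{t+1}\|^2\le\|N_1\|^2\le n\varepsilon^2.
$$
Averaging over $t$ now gives
$$
\|X-\bar\Xi-\Psi Y\|\le(\sqrt n+2)\,\varepsilon/m. \tag{6}
$$

[$\Psi$ almost commutes with the weights] Since $(JZ)_i=[L_i,[L_i,Z_i]]$, the operator $J$ maps the range of $Q_t$ into that of $Q_{t+1}$. It is also self-adjoint. Hence, for $t\ge1$,
$$
[J,Q_t]=\Delta_{t+1}J\Delta_t-\Delta_tJ\Delta_{t+1}.
$$
The blocks $\Delta_{t+1}J\Delta_t=\Delta_{t+1}(J-R_1^2/2)\Delta_t$ have norm at most $R_1^2/2$. They act on mutually orthogonal subspaces and have mutually orthogonal ranges. Therefore $\|[J,\Psi]\|\le R_1^2/m$.

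The power series of $B$ shows that $\|J^jB^{-1}\|\le(2j+1)!$. Expanding the commutator with each power of $J$, we obtain
$$
\|[B,\Psi]B^{-1}\|\le\frac{R_1^2}{m}\sum_{a\ge0}R_1^{2a}\sum_{j\ge0}\frac{(2j+1)!}{(2a+2j+3)!}.
$$
The inner sum is bounded by the telescoping sum
$$
\sum_{i\ge1}\frac{i!}{(i+2a+2)!}=\frac1{(2a+1)(2a+2)!}\le\frac3{(2a+3)!}.
$$
Thus $\|[B,\Psi]B^{-1}\|\le3(\beta_1-1)/m$. Combining this with $\|\Psi\|\le1$, with $\varepsilon\le\|BY\|$ and with (6) yields
$$
\|B(X-\bar\Xi)\|\le\Big(1+\frac{(\sqrt n+5)\beta_1}{m}\Big)\|BY\|. \tag{7}
$$

[Back to the manifold] Because $L$ has no outliers, Lemma 3.1(c) gives $\|BY\|\le CE(L)$ and $\|B_XZ\|\le C\|BZ\|$ for all $Z$. By (7),
$$
\|B_X(X-\bar\Xi)\|\le C(1+\beta/m)E(L).
$$
For $s\ge r\gamma^m\ge s_m$ we have $\bar\Xi\in\mathcal S_s$, so the output of CC-tHOSVD obeys this bound too. Finally, $E(\Xi)\le C\|B_X(X-\Xi)\|$ for every $\Xi$, by Lemma 3.1(a). ∎

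**Corollary 5.3 (logarithmic law).** Let $r\ge\max\{16,n\}$ and $r\le s\le e^{\sqrt r}$. Then
$$
\rho^\circ(r,s)\asymp1+\beta\,\frac{\log r}{\log s}.
$$

*Proof.* Put $\mu=\log s/\log r\ge1$. For the lower bound take $m=\lceil3\mu\rceil$. Since $r\ge16$,
$$
m\le 3\sqrt r/\log r+1\le(r-2)r^{-1/3}\le(r-2)/2 .
$$
Hence $\binom{r-2}m\ge r^{m/3}\ge s$, and Theorem 5.1 gives $\rho^\circ\ge\beta/(5\sqrt8\,\mu)$. The matrix $X=\tau I_{2s}e_1$ with $L=0$ also gives $\rho^\circ\ge1/\sqrt2$.

For the upper bound, use (3) if $\mu<5$. Otherwise apply Theorem 5.2 with $m=\lfloor\mu/5\rfloor\le r$, for which $r\gamma^m\le r^{4m+1}\le s$. ∎

## 6 Unlimited oversampling with outliers.

By Theorem 5.2, enough oversampling makes $\rho^\circ$ bounded independently of $R$. This fails for $\rho$. We identify the order of its limit as $s\to\infty$.

### 6.1 A lower bound for every rank.

Two distant points a constant distance apart can have exponentially close logarithms. A fraction of about $e^{-R}$ of outliers is then enough to hide their difference from the singular vectors.

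**Theorem 6.1 (floor).** Let $R\ge1$ and $s\ge r\ge2$. Then $\rho(r,s)\ge e^{R/2}/(12R)$.

*Proof.* As before, it suffices to work with order two and to use only $U_s^1$. Let $K=\lceil e^R\rceil\ge3$, and let $\theta\in(0,\pi/2)$ satisfy $\sin\theta=1/(2K)$. Put $x_\eta=R(\cos\theta\,e_1+\eta\sin\theta\,e_2)$ for $\eta=\pm1$. The rows are the pairs $(a,\eta)\in[s]\times\{\pm1\}$, and the columns are the words $j\in[K]^s$. Define
$$
L_{(a,\eta),j}=x_\eta,\qquad
X_{(a,\eta),j}=\begin{cases}x_\eta,& j_a\ne1,\\ -\eta(K-1)R\sin\theta\;e_2,& j_a=1.\end{cases}
$$
Then $\operatorname{rank}L\le2$. The exceptional entries have norm at most $R/2$, so the mean squared error of $L$ per entry is at most $(3R/2)^2/K$.

Write $X_{(a,\eta),j}=S_ae_1+\eta D_ae_2$, where
$$
S_a=R\cos\theta\,1_{j_a\ne1},\qquad D_a=R\sin\theta\,(1-K1_{j_a=1}).
$$
For uniformly random $j$, the pairs $(S_a,D_a)$ are independent. With $\nu=(K-1)/K^2$,
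$$
\operatorname{Var}S_a=R^2\nu\cos^2\theta,\qquad \mathbb ED_a=0,\qquad \mathbb ED_a^2=R^2\nu/4 .
$$
The mode-1 Gram matrix, divided by $K^s$, has entries $\mathbb ES_aS_{a'}+\eta\eta'\,\mathbb ED_aD_{a'}$. On vectors that are even in $\eta$, its eigenvalues are at least $2R^2\nu\cos^2\theta$. On odd vectors they equal $R^2\nu/2$, which is smaller. So $U_s^1$ is exactly the space of even vectors.

Consequently, every $\Xi\in\mathcal S_s$ takes the same value at $((a,+),j)$ and $((a,-),j)$. If $j_a\ne1$, its root mean squared error on these two entries is at least
$$
\tfrac12d(\exp_px_+,\exp_px_-)=\operatorname{arsinh}(\sinh R\sin\theta)\ge\operatorname{arsinh}\frac{1-e^{-R}}4>0.157 .
$$
Such pairs make up at least two thirds of the tensor. The ratio of errors is therefore at least $0.157\sqrt{2/3}\cdot2\sqrt K/(3R)>e^{R/2}/(12R)$. ∎

**Remark 6.2.** The lower bounds in Theorems 4.1, 5.1 and 6.1 persist if $p$ must be the barycentre of the data, as in most experiments of [1]. Append $-X$ to $X$, and $-L$ to $L$, along the second mode. This preserves the rank of $L$ and the ratio of errors. The new data are invariant under the geodesic reflection at $p$, so their barycentre is $p$.

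### 6.2 A matching upper bound.

We replace the squared distance by a convex function that loses a factor of order $e^R/R^2$. We then show that a suitable truncation satisfies an approximate Jensen inequality for this function.

We use one fact from empirical process theory. The subgraphs of a semialgebraic family of functions form a VC class [15]. If the functions are uniformly bounded, the family can therefore be covered by boundedly many $L^2(\mu)$-balls of any given radius, with a bound independent of the probability measure $\mu$ [16, Theorem 2.6.7].

**Theorem 6.3 (the floor is attained).** Let $R\ge1$ and $r\ge1$. There is an integer $s_*=s_*(\mathcal M,n,r,R)$ with the following property. For every tensor of any size with $\max_i|X_i|\le R$, and every $L$ with $\operatorname{rank}L\le r$,
$$
\min_{r\le s\le s_*}E(P_sX)\le C\,\frac{e^{R/2}}R\,E(L).
$$
Consequently, $\rho(r,s)\asymp e^{R/2}/R$ for $r\ge2$ and $s\ge s_*$.

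*Proof.* Put $\Lambda=e^R/R^2>1$, $Y=X-L$, $\varepsilon=\|Y\|\le E(L)$ and $\delta_i=d(\mathcal T_i,\exp_pL_i)$. Let $x_i$ be the radial projection of $L_i$ onto the closed ball of radius $R$. Then
$$
|L_i-x_i|\le\delta_i,\qquad \delta_i':=d(\mathcal T_i,\exp_px_i)\le2\delta_i,\qquad B_{x_i}(L_i-x_i)=L_i-x_i. \tag{8}
$$

[A convex surrogate] Let $h(t)=\sqrt{1+t^2}-1$. For $t,t'\ge0$ we have $h(t)\asymp\min\{t,t^2\}$ and $h(t+t')\le C(h(t)+t'^2)$. Let $\tilde B_x$ be a partial sum of the series for $B_x$, long enough that $B_x/2\preceq\tilde B_x\preceq B_x$ for $|x|\le R$. These operators commute, so $|\tilde B_xv|\asymp|B_xv|$. Define the smooth convex functions
$$
\Phi_i(v)=h(|\tilde B_{x_i}v|).
$$
Lemma 3.1(a,b), applied at $x_i$, and (8) give for every $v\in\mathfrak p$
$$
d(\mathcal T_i,\exp_p(L_i+v))^2\le C\big(\Phi_i(v)+|v|^2+\delta_i^2\big). \tag{9}
$$

In the other direction, let $w=|B_{x_i}(X_i-x_i)|$. Lemma 3.1(a,c) gives three estimates:

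- If $\delta_i'\le1$, then $w^2\le e^{2C_0}\delta_i'^2$.
- If $1\le\delta_i'\le R/(2C_0)$, then $w\le e^{R/2}\delta_i'^2$.
- If $\delta_i'\ge R/(2C_0)$, then $w\le\beta\delta_i'\le C_0\Lambda\delta_i'^2$.

In each case $h(w)\le C\Lambda\delta_i'^2$. By (8),
$$
\Phi_i(Y_i)\le C\Lambda\delta_i^2. \tag{10}
$$

For $s\ge r$, put $Z=P_sX-L$, so that $\|Z\|\le(1+\sqrt n)\varepsilon$. Let $G$ be the tensor of gradients
$$
G_i=\nabla\Phi_i(Z_i)=A_iZ_i,\qquad A_i=\frac{\tilde B_{x_i}^2}{\sqrt{1+|\tilde B_{x_i}Z_i|^2}},\qquad\|A_i\|\le\beta^2 .
$$
Convexity gives $\sum_i\Phi_i(Z_i)\le\sum_i\Phi_i(Y_i)-\langle G,X-P_sX\rangle$. With (9) and (10), this yields
$$
E(P_sX)^2\le C\Lambda E(L)^2+C\,|\langle G,X-P_sX\rangle|. \tag{11}
$$

[The gradient is nearly of low rank] We claim that there is a tensor $G'$ with
$$
\|G-G'\|\le\|Z\|,\qquad\operatorname{rank}G'\le q(s), \tag{12}
$$
where $q(s)$ depends only on $\mathcal M,n,r,R$ and $s$.

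Put $\ell=r+s$. In mode $k$, choose an orthonormal basis of the sum of $U_s^k$ and the mode-$k$ space of $L$. Let $a_j^k\in\mathbb R^\ell$ be the rows of the basis matrix, padded with zeros. Both $L_i$ and $Z_i$ are multilinear functions of $(a^1_{i_1},\dots,a^n_{i_n})$. The measures $\mu_k(j)=|a_j^k|^2$ have mass at most $\ell$. With $\mu=\mu_1\otimes\cdots\otimes\mu_n$, the Cauchy–Schwarz inequality gives
$$
|Z_i|^2\le\|Z\|^2\mu(i). \tag{13}
$$

The operator $A_i$ is a fixed bounded semialgebraic function of $(L_i,Z_i)$. Each mode-$k$ slice of $A$ is this function composed with a pair of multilinear maps on $(\mathbb R^\ell)^{n-1}$. As the coefficients of these maps vary, each matrix entry ranges over a single bounded semialgebraic family.

By the covering fact above, we can partition $[d_k]$ into at most $H=H(\mathcal M,n,r,R,s)$ classes so that slices in one class differ by at most $1/(n\sqrt\ell)$ in $L^2(\bigotimes_{k'\ne k}\mu_{k'})$. Here operators carry the Frobenius norm. Let $\mathsf E_k$ average over these classes with respect to $\mu_k$; null classes play no role, by (13). Each $\mathsf E_k$ is a contraction on $L^2(\mu)$, and $\|A-\mathsf E_kA\|_{L^2(\mu)}\le1/n$. Hence $\bar A=\mathsf E_1\cdots\mathsf E_nA$ satisfies $\|A-\bar A\|_{L^2(\mu)}\le1$.

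Set $G_i'=\bar A_iZ_i$. The first part of (12) follows from (13). Since $\bar A$ is constant on products of classes, $\operatorname{rank}G'\le H\ell=:q(s)$.

[Choice of rank] Let $m=\lceil\beta^4\rceil$. Define $s_1=r$ and $s_{t+1}=s_t+nm\,q(s_t)$, and put $s_*=s_m$. Write $N_t=X-P_{s_t}X$. Since $\sum_t\|N_t-N_{t+1}\|^2\le n\varepsilon^2$, some $t\le m$ has $\|N_t-N_{t+1}\|\le\sqrt n\,\varepsilon/\beta^2$.

Take $s=s_t$. We have $\|G\|\le\beta^2\|Z\|$ and $\|G'\|\le2\beta^2\|Z\|$. By (12) and Lemma 3.2,
$$
\begin{aligned}
|\langle G,N_t\rangle|&\le\|G\|\,\|N_t-N_{t+1}\|+\|G-G'\|\,\|N_{t+1}\|+|\langle G',N_{t+1}\rangle|\\
&\le(2\sqrt n+2)\,\varepsilon\|Z\|\le CE(L)^2 .
\end{aligned}
$$
Substituting into (11) proves the first claim. The second follows from Theorem 6.1 and the fact that the spaces $\mathcal S_s$ are nested. ∎

## 7 Conclusions.

We have measured the worst-case cost of taking factor matrices from the tangent space, for tensors of order at least two on non-flat, simply connected symmetric spaces of non-positive curvature.

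**The role of the core.** In each of the three regimes, the worst-case order of the best core is already reached by one uncorrected truncation or by an average of several. A better worst-case order therefore requires different factors, whichever core is used. This is consistent with the gains that [1] observes on particular data sets.

**The role of oversampling.** Without outliers, and in the range of Corollary 5.3, raising the rank from $r$ to $r^m$ divides the curvature factor only by about $m$. With outliers, no rank independent of the tensor size brings the ratio below order $e^{R/2}/R$.

**What remains open.** The rank $s_*$ in Theorem 6.3 comes from an iterated construction and is very large. We have not determined how fast $\rho(r,s)$ approaches its floor. That theorem also concerns a well-chosen truncation, and hence the best core. We do not know whether the particular core returned by CC-tHOSVD reaches the floor in the presence of outliers.
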